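# Distributed estimation under correlated heavy-tailed noises: Optimal scaling of the asymptotic variance with network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ agents estimates a scalar parameter, and the only message an agent sends over its noisy links is its current estimate. The sensing and link noises may be correlated and may have infinite variances. We ask how small the asymptotic variance can be made as $N$ grows. A fusion center achieves order $1/N$. We show that nonlinear consensus+innovations cannot do better than order $1/\sqrt N$, whatever the graph, gains and nonlinearities. We then show that the optimal order, over all graphs and all asymptotically Gaussian estimators with arbitrary memory and computation, is
$$\frac{\log N}{N\log\log N}.$$
It is attained by an explicit estimator that needs no knowledge of the noise distributions. On good expanders of degree $d\le N^{1-\epsilon}$, the same construction attains the optimal order $1/d$, while consensus+innovations cannot beat $1/\sqrt d$.

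## 1 Introduction

In consensus+innovations estimation [1, 2], each agent repeatedly combines a new measurement with noisy copies of its neighbors' estimates. An estimate therefore has two roles: it is the agent's answer, and it is the agent's only message. These roles conflict, since an accurate estimate fluctuates little and so carries little news through a noisy link. This paper determines the price of the conflict in large networks.

Vukovic, Jakovetic, Bajovic and Kar [1] proved that consensus+innovations with bounded nonlinearities is asymptotically normal under correlated, infinite-variance sensing and communication noises. They computed its asymptotic covariance and left open whether a distributed estimator can reach the Cramér–Rao bound in that setting. With noiseless links, the best linear centralized estimator can be matched, and reference [3] notes that link noise prevents this for linear gossip estimators. The closest study of the network's role is [4]. It evaluates the covariance formula of [1] numerically, with fixed gains, and finds a best node degree. For averaging of fixed initial values, the effect of the graph under link noise is analyzed in [5].

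Lower bounds that cover all protocols are known for function computation over fixed noisy channels [6]. There, the channel inputs are not tied to the accuracy of the answers. The tension between acting well and informing others is familiar in social learning [7, 8, 9]. In particular, Brandl [9] shows, for finitely many states and exactly observed actions, that the error exponent of the slowest agent is bounded uniformly in $N$ under arbitrary strategies.

To our knowledge, two questions have not been considered. 1) How much can an optimally tuned consensus+innovations estimator gain from a large network? 2) How much can *any* estimator gain, if agents transmit only their estimates?

**Contributions.** We answer both questions, for a scalar parameter.

1. On every graph of maximal degree $d$, the estimator of [1] has average asymptotic variance at least of order $1/\sqrt d$ (Theorem 1).
2. We construct an estimator with asymptotic variance $O(\log N/(N\log\log N))$ on the complete graph, and $O(1/d)$ on good expanders with $d\le N^{1-\epsilon}$ (Theorem 2).
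3. Both orders are optimal, the first among asymptotically Gaussian estimators and the second among all estimators (Theorem 3).

In particular, when only estimates are transmitted, every estimator whose normalized error converges to a normal law together with its second moment misses the Cramér–Rao bound by a factor that diverges with $N$.

The following informal calculation explains the rate. With asymptotic variance $R/N$, the network can amplify a weak common signal by a factor $e^{O(R)}$ each time $t$ doubles. New measurements need amplification by a factor of about $N$. Current estimates therefore rest on a fraction $e^{-\Omega(\log N/R)}$ of the data. This fraction must be at least of order $1/R$, so $R\log R$ is at least of order $\log N$.

Our lower bound adapts the relative entropy hierarchies that Lacker [10] and Lacker, Yeung and Zhou [11] developed for propagation of chaos. Here the interaction is an arbitrary protocol, and its weakness must be deduced from the accuracy of the estimates. In the upper bound, the idea of boosting a weak common signal over logarithmically many rounds is related to the noisy majority protocol of [12].

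**Paper organization.** Section 2 gives the model and Section 3 the new estimator. Section 4 states and proves the results. Section 5 gives examples, and Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1$ is the all-ones vector. We write $\mathrm{KL}$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\mathcal W_2$ for the quadratic Wasserstein distance.

## 2 Problem model and basic assumptions

Agents $1,\dots,N$ form a connected undirected graph with adjacency matrix $\mathbf A$ and Laplacian $\mathbf L$. Agent $i$ has neighbor set $\Omega_i$ and degree $d_i$, and $d=\max_i d_i$. The unknown parameter is $\theta\in\mathbb R$. At time $t=0,1,\dots$, agent $i$ announces an estimate $x_i^t$ and then receives
$$z_i^t=\theta+n_i^t,\qquad y_{ij}^t=x_j^t+\xi_{ij}^t,\quad j\in\Omega_i. \tag{1}$$
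Write $\mathbf o_i^t=(z_i^t,(y_{ij}^t)_j)$ and $\mathbf w_i^t=(n_i^t,(\xi_{ij}^t)_j)$.

**Assumption 1 (Noises).**

1. The vectors $\mathbf w_i^t$ are independent across the pairs $(i,t)$, and $\mathbf w_i^t$ has a density $p_i$.
2. Each $n_i^t$ has density $p_{\rm o}$. The $\xi_{ij}^t$ are mutually independent with density $p_{\rm c}$. The noise $n_i^t$ may depend on $(\xi_{ij}^t)_j$.
3. The densities $p_{\rm o}$ and $p_{\rm c}$ are symmetric, positive near zero, and have finite first moments.

The next assumption is used only for lower bounds.

**Assumption 2 (Finite information).** Each $p_i$ is positive. With $l_{\mathbf u}=p_i(\cdot-\mathbf u)/p_i$, there are constants $J_{\rm o},J_{\rm c},C_0$ such that, for every $i$:

1. $\|l_{\mathbf u}-1-\mathbf u^\top\boldsymbol\psi_i\|_{L^2(p_i)}=o(\|\mathbf u\|)$ as $\mathbf u\to\mathbf 0$, for a score $\boldsymbol\psi_i$ with $\mathbb E[\boldsymbol\psi_i\boldsymbol\psi_i^\top]\preceq\mathrm{Diag}(J_{\rm o},J_{\rm c},\dots,J_{\rm c})$;
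2. $\mathrm{KL}(p_i(\cdot-\mathbf u)\,\|\,p_i)\le C_0\|\mathbf u\|^2$ for all $\mathbf u$.

**Remark 1.** Assumption 2 holds for Gaussian noise. It also holds whenever $\log p_i$ is Lipschitz, as is typical for heavy tails. In that case, part 1 follows from Rademacher's theorem and dominated convergence. Part 2 follows from $\mathrm{KL}\le\chi^2$ for small $\mathbf u$ and from the Lipschitz bound otherwise. Section 5 gives examples whose constants do not depend on the graph.

**Assumption 3 (Nonlinearities).** The functions $\Psi_{\rm o},\Psi_{\rm c}$ satisfy Assumption 4 of [1]. We use the following properties, with either subscript: $\Psi$ is odd, nondecreasing and bounded, and $\varphi(u)=\int\Psi(u+w)p(w)\,dw$ has a positive derivative at zero. We put
$$\nu=\varphi'(0)^{-2}\int\Psi(w)^2p(w)\,dw .$$

An *estimator* is any rule under which $x_i^t$ is a measurable function of $\mathbf o_i^0,\dots,\mathbf o_i^{t-1}$ and of a shared random seed $\omega$, independent of the noises. The rule may depend on the graph and on the noise densities. Its *asymptotic variance* is
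$$V=\sup_\theta\max_i\limsup_{t\to\infty}v_i^t(\theta),\qquad v_i^t(\theta)=t\,\mathbb E_\theta[(x_i^t-\theta)^2].$$
We call the estimator *asymptotically Gaussian* if $V<\infty$ and, for all $i$ and $\theta$,
$$\mathcal W_2\Big(\mathrm{Law}_\theta\big(\sqrt t\,(x_i^t-\theta)\big),\ \mathcal N(0,v_i^t(\theta))\Big)\to0. \tag{2}$$

**Remark 2.** Condition (2) holds if each normalized error converges in distribution to a centered normal law and its second moment converges to the variance of that law. It requires no joint normality, no linearity and no uniformity in $\theta$. Throughout, $t\to\infty$ first, with the network fixed.

## 3 Proposed algorithm

The building block is Huber's location estimate [13]. For data $y_1,\dots,y_m$, let $\Phi(u)=\sum_k\Psi(y_k-u)$ and
$$T(y_1,\dots,y_m)=\tfrac12\big(\sup\{u:\Phi(u)>0\}+\inf\{u:\Phi(u)<0\}\big).$$
We write $T_{\rm o}$ or $T_{\rm c}$ according to the nonlinearity used. The map $T$ is odd, and adding a constant to all data adds that constant to $T$.

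Let the graph be $d$-regular. The algorithm has two parameters, an integer $K\ge1$ and a number $q\in(1,2]$. Time is divided into rounds $k=0,1,\dots$, and round $k$ consists of three blocks of $m_k=\lceil q^k\rceil$ steps. The rounds are grouped into consecutive epochs of $K$ rounds. Define the gains
$$g_\ell=\min\{1,2^{\ell+1-K}\},\qquad \ell\ge0 .$$

Agent $i$ keeps a *reference* $r_i^k$ and a *candidate* $c_i^k$, both initially zero. In round $k$, with $\ell=k\bmod K$, it acts as follows.

1. In the first block, it announces $r_i^k$ and stores its measurements $z_i^t$.
2. In the second block, it announces $r_i^k$. It applies $T_{\rm c}$ to the values received in this block from each neighbor $j$, obtaining $\hat r_{ij}$.
3. In the third block, it announces $h_i^k=r_i^k+g_\ell(c_i^k-r_i^k)$ and obtains $\hat h_{ij}$ in the same way.
4. It computes
$$\tilde r_i=\frac{r_i^k+\sum_{j\in\Omega_i}\hat r_{ij}}{d+1},\qquad \tilde h_i=\frac{h_i^k+\sum_{j\in\Omega_i}\hat h_{ij}}{d+1},\qquad \tilde c_i=\tilde r_i+\frac{\tilde h_i-\tilde r_i}{g_\ell}. \tag{3}$$
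5. If $\ell<K-1$, it sets $(r_i^{k+1},c_i^{k+1})=(\tilde r_i,\tilde c_i)$. If $\ell=K-1$, it sets $r_i^{k+1}=\tilde c_i$, lets $c_i^{k+1}$ be $T_{\rm o}$ of the stored measurements, and empties the store.

A fresh candidate is inaccurate, so it enters the announced estimate with a small gain. Each round of averaging improves the candidate, which allows the gain to double. After $K$ rounds, the candidate replaces the reference.

## 4 Theoretical results

Subsection 4.1 collects three tools. Subsection 4.2 treats consensus+innovations, Subsection 4.3 the proposed estimator, and Subsection 4.4 the general lower bounds.

### 4.1 Setting up analysis

The first lemma is essentially classical [13]. Appendix A gives a proof that includes the moment bound.

**Lemma 1.** Let Assumptions 1 and 3 hold. Let $T_m$ be $T$ applied to $m$ independent samples of the corresponding noise. Then $T_m$ is symmetric, and $\sqrt m\,T_m$ converges to $\mathcal N(0,\nu)$ in $\mathcal W_2$. In particular, $m\,\mathbb E[T_m^2]\to\nu$.

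The second lemma says that a weak random input is visible only through its mean. It is proved in Appendix B.

**Lemma 2.** Let $p$ be a positive density with the expansion and the entropy bound of Assumption 2. Let $\boldsymbol\psi$ be its score, $\mathbf F=\mathbb E[\boldsymbol\psi\boldsymbol\psi^\top]$, and
$$\varpi(\delta)=\sup_{0<\|\mathbf u\|\le\delta}\|l_{\mathbf u}-1-\mathbf u^\top\boldsymbol\psi\|_{L^2(p)}/\|\mathbf u\| .$$
Let $\mathbf U$ be square integrable, let $\mathcal H$ be a $\sigma$-field, and let $\mathbf w\sim p$ be independent of $(\mathbf U,\mathcal H)$. Then, for small $\delta>0$ and $\bar{\mathbf U}=\mathbb E[\mathbf U|\mathcal H]$,
$$\mathrm{KL}\big(\mathrm{Law}(\mathbf U+\mathbf w|\mathcal H)\,\|\,p\big)\le2\bar{\mathbf U}^\top\mathbf F\bar{\mathbf U}+\mathbb E\Big[\|\mathbf U\|^2\big(4\varpi(\delta)^2+(C_0+16\|\mathbf F\|)1_{\{\|\mathbf U\|>\delta\}}\big)\,\Big|\,\mathcal H\Big].$$

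The third is the weighted Pinsker inequality of Bolley and Villani.

**Lemma 3 ([14, Theorem 2.1]).** For probability measures $\mu,\mu_0$ with $\mathrm{KL}(\mu\|\mu_0)<\infty$, and a function $f$ with $\int e^{f^2}d\mu_0<\infty$,
$$\Big(\int f\,d\mu-\int f\,d\mu_0\Big)^2\le2\Big(1+\log\int e^{f^2}d\mu_0\Big)\mathrm{KL}(\mu\|\mu_0).$$

### 4.2 A square-root law for consensus+innovations

In model (1), the estimator of [1] with gains $a,b>0$ reads
$$x_i^{t+1}=x_i^t+\frac1{t+1}\Big(a\Psi_{\rm o}(z_i^t-x_i^t)+b\sum_{j\in\Omega_i}\Psi_{\rm c}(y_{ij}^t-x_i^t)\Big). \tag{4}$$
Our $\xi_{ij}^t$ is the negative of the one in [1]. Put $\alpha=a\varphi_{\rm o}'(0)$, $\beta=b\varphi_{\rm c}'(0)$ and $\boldsymbol\Sigma=(\frac12-\alpha)\mathbf I-\beta\mathbf L$. The matrix $\boldsymbol\Sigma$ is stable exactly when $\alpha>\frac12$. In that case, Theorem 2 of [1] gives $\sqrt t(\mathbf x^t-\theta\mathbf 1)\Rightarrow\mathcal N(\mathbf 0,\mathbf S)$, where
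$$\mathbf S=\int_0^\infty e^{\boldsymbol\Sigma u}\mathbf Qe^{\boldsymbol\Sigma u}\,du,\qquad\mathbf Q=\mathrm{Cov}(\boldsymbol\gamma),\qquad\gamma_i=a\Psi_{\rm o}(n_i^0)+b\sum_{j\in\Omega_i}\Psi_{\rm c}(\xi_{ij}^0).$$
By Fatou's lemma, the estimator has $V\ge\frac1N\mathrm{Tr}\,\mathbf S$.

**Theorem 1 (Square-root law).** Let Assumptions 1–3 hold and let $dJ_{\rm c}\ge J_{\rm o}$. For all gains with $\alpha>\frac12$,
$$\frac1N\mathrm{Tr}\,\mathbf S\ge\frac1{2\sqrt{d\,J_{\rm o}J_{\rm c}}}.$$
On the complete graph, with independent sensing and link noises,
$$\inf_{a,b}\frac1N\mathrm{Tr}\,\mathbf S=(1+o(1))\frac{\sqrt{\nu_{\rm o}\nu_{\rm c}}}{2\sqrt N},\qquad N\to\infty .$$

The obstruction is the condition $\alpha>\frac12$. It forces every agent to inject its own sensing noise at full strength. Removing that noise takes a large consensus gain, which in turn injects link noise.

*Proof.* View $\gamma_i$ as a bounded function of $\mathbf w_i^0$. Differentiating $\mathbb E[\gamma_i(\mathbf w_i^0+\mathbf u)]=\mathbb E[\gamma_il_{\mathbf u}]$ at $\mathbf u=\mathbf 0$ gives $\mathbb E[\gamma_i\boldsymbol\psi_i]=(\alpha,\beta,\dots,\beta)^\top$. Apply the Cauchy–Schwarz inequality to $\gamma_i$ and $(\alpha/J_{\rm o},\beta/J_{\rm c},\dots,\beta/J_{\rm c})\boldsymbol\psi_i$. With $B_i=\beta d_i$, this yields
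$$\mathbf Q_{ii}\ge\frac{\alpha^2}{J_{\rm o}}+\frac{d_i\beta^2}{J_{\rm c}}\ge\frac{\alpha^2}{J_{\rm o}}+\frac{B_i^2}{dJ_{\rm c}}.$$
Let $v=1/(2\sqrt{dJ_{\rm o}J_{\rm c}})$, so that $v\le1/(2J_{\rm o})$. Then
$$\frac{\alpha^2}{J_{\rm o}}-v(2\alpha-1)\ge\frac{\alpha^2-\alpha+\frac12}{J_{\rm o}}\ge\frac1{4J_{\rm o}},\qquad\frac{B_i^2}{dJ_{\rm c}}-2vB_i\ge-v^2dJ_{\rm c}=-\frac1{4J_{\rm o}}.$$
Adding these gives $\mathbf Q_{ii}\ge v(2\alpha-1+2B_i)=v\mathbf M_{ii}$, where $\mathbf M=-2\boldsymbol\Sigma\succ0$. Since $\mathbf Q$ is diagonal and $[\mathbf M^{-1}]_{ii}\ge1/\mathbf M_{ii}$, we obtain $\mathrm{Tr}\,\mathbf S=\mathrm{Tr}(\mathbf Q\mathbf M^{-1})\ge Nv$.

With independent noises, $\mathbf Q_{ii}=\alpha^2\nu_{\rm o}+d_i\beta^2\nu_{\rm c}$. The same argument, with $\nu$ in place of $1/J$, gives the lower half of the second claim. On the complete graph,
$$\frac1N\mathrm{Tr}\,\mathbf S=\frac{\mathbf Q_{11}}N\Big(\frac1{2\alpha-1}+\frac{N-1}{2\alpha-1+2\beta N}\Big).$$
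The choice $\alpha=\frac12+N^{-1/4}$, $\beta=\frac12\sqrt{\nu_{\rm o}/(N\nu_{\rm c})}$ gives the upper half. ∎

### 4.3 Asymptotic variance of the proposed estimator

Let $\mathbf W=(\mathbf I+\mathbf A)/(d+1)$ and $D=(N/d)\log N$.

**Theorem 2 (Achievability).** There are absolute constants $C,N_1$ with the following property. Let Assumptions 1 and 3 hold, let $N\ge N_1$, and let the graph be $d$-regular with $\|\mathbf W-\mathbf 1\mathbf 1^\top/N\|\le\frac14$. Set
$$\rho=2D^{1/8},\qquad K=\lfloor\log_4(N/\rho^2)\rfloor,\qquad q=\rho^{1/K}.$$
Then the estimator of Section 3 is asymptotically Gaussian, and
$$V\le\frac CN\Big(\nu_{\rm c}\frac D{\log D}+\nu_{\rm o}D^{1/4}\Big). \tag{5}$$

The spectral condition holds for the complete graph and for all non-bipartite Ramanujan graphs with $d\ge70$. On the complete graph, $D\sim\log N$, so $V=O(\log N/(N\log\log N))$. If $d\le N^{1-\epsilon}$, then $\log D\ge\epsilon\log N$, so $V=O(1/d)$ for fixed $\epsilon$.

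*Proof.* For large $N$, we have $4\rho^4\le64\sqrt{N\log N}\le N$, and hence $4^K\ge N/(4\rho^2)\ge\rho^2$. Therefore
$$1<q\le2,\qquad q^K\ge2,\qquad4^Kq^{2K}\le N. \tag{6}$$

*Step 1: The recursion is exactly linear.* Announcements are constant within a block. Hence $\hat r_{ij}-r_j^k$ and $\hat h_{ij}-h_j^k$ equal $T_{\rm c}$ applied to the link noises alone. By (3),
$$\tilde{\mathbf r}=\mathbf W\mathbf r^k+\boldsymbol\eta^k,\qquad\tilde{\mathbf c}=\mathbf W\mathbf c^k+\frac{\boldsymbol\zeta^k-(1-g_\ell)\boldsymbol\eta^k}{g_\ell}, \tag{7}$$
where $\boldsymbol\eta^k$ and $\boldsymbol\zeta^k$ come from the second and third blocks.

All entries of these vectors, over all rounds, are independent and symmetric. They are also independent of the stored measurements, which come from first blocks. By Lemma 1, each entry has variance asymptotic to $d\nu_{\rm c}/((d+1)^2m_k)$. For large $k$, this variance is therefore at most $\nu_{\rm c}/(dq^k)$.

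*Step 2: Following one candidate.* Let $k_0$ be a large multiple of $K$. Put $\mathbf e^\ell=\mathbf c^{k_0+\ell}-\theta\mathbf 1$ for $0\le\ell<K$, and $\mathbf e^\ell=\mathbf r^{k_0+\ell}-\theta\mathbf 1$ for $K\le\ell<2K$.

The entries of $\mathbf e^0$ are independent and symmetric. Each is computed from at least $q^{k_0}(1-q^{-K})/(q-1)$ measurements. By Lemma 1 and (6), its variance is at most $3(q-1)\nu_{\rm o}q^{-k_0}$.

By (7), $\mathbf e^{\ell+1}=\mathbf W\mathbf e^\ell+\boldsymbol\chi^\ell$ for $\ell\le2K-2$. The entries of $\mathbf e^0,\boldsymbol\chi^0,\boldsymbol\chi^1,\dots$ are independent and centered, and
$$\mathrm{Var}(\chi_i^\ell)\le\frac{2\nu_{\rm c}}{d\,q^{k_0+\ell}g_\ell^2}.$$
Since $[\mathbf W^{2p}]_{ii}\le N^{-1}+16^{-p}$ for every $p\ge0$, we get
$$\begin{aligned}q^{k_0+\ell}g_\ell^2\,\mathbb E[(e_i^\ell)^2]\le{}&3(q-1)\nu_{\rm o}\,q^\ell g_\ell^2\big(N^{-1}+16^{-\ell}\big)\\&+\frac{2\nu_{\rm c}}d\sum_{p=1}^\ell q^p\frac{g_\ell^2}{g_{\ell-p}^2}\big(N^{-1}+16^{1-p}\big).\end{aligned}$$

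We bound the four terms using (6). In the first line, $q^\ell g_\ell^2/N\le4^{-K}$ and $q^\ell g_\ell^2\,16^{-\ell}\le4^{1-K}$. In the second line,
$$\frac1N\sum_{p=1}^\ell q^p\frac{g_\ell^2}{g_{\ell-p}^2}\le\frac{q^{2K}}N\Big(\frac{4^K-1}3+K\Big)\le1,\qquad\sum_{p=1}^\ell q^p\frac{g_\ell^2}{g_{\ell-p}^2}16^{1-p}\le\sum_{p\ge1}8^p\,16^{1-p}=16 .$$
Thus
$$g_\ell^2\,\mathbb E[(e_i^\ell)^2]\le\Delta q^{-(k_0+\ell)},\qquad\Delta=\frac{34\nu_{\rm c}}d+15(q-1)\nu_{\rm o}4^{-K}.$$

*Step 3: The announced estimates.* Consider a late round $k$, with $\ell=k\bmod K$. By Step 2, both $r_i^k-\theta$ and $g_\ell(c_i^k-\theta)$ have second moment at most $\Delta q^{-k}$. Since
$$h_i^k-\theta=(1-g_\ell)(r_i^k-\theta)+g_\ell(c_i^k-\theta),$$
every announcement in the round has mean squared error at most $4\Delta q^{-k}$. Every time $t$ in the round satisfies $t\le(6+o(1))q^k/(q-1)$. Hence
$$V\le\frac{24\Delta}{q-1}=\frac{816\,\nu_{\rm c}}{d(q-1)}+360\,\nu_{\rm o}4^{-K}.$$
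Now $q-1\ge(\log\rho)/K\ge\log D/(6\log N)$ and $4^{-K}\le16D^{1/4}/N$. This proves (5).

Finally, each announced error is a linear combination of a bounded number of independent errors of $T_{\rm o}$ and $T_{\rm c}$, whose sample sizes tend to infinity. Couple each of them, optimally and independently, with a centered Gaussian variable of the same variance. Lemma 1 and $V<\infty$ then give (2). ∎

### 4.4 Lower bounds for general estimators

**Theorem 3 (Converse).** Let Assumptions 1 and 2 hold, on any graph.

(a) Every estimator satisfies $V\ge1/(2C_0(4d+1))$.

(b) There is $N_0$, depending only on $J_{\rm o}/J_{\rm c}$, such that for $N\ge N_0$ every asymptotically Gaussian estimator satisfies
$$V\ge\frac{\log N}{200\,J_{\rm c}\,N\log\log N}.$$

Part (a) shows that the order $1/d$ in Theorem 2 is optimal. Part (b) and Theorem 2 give our main result.

**Corollary 1.** Let Assumptions 1–3 hold for every $N$, with $p_{\rm o},p_{\rm c},J_{\rm o},J_{\rm c}$ and the nonlinearities fixed. Let $V_N^\star$ be the infimum of $V$ over asymptotically Gaussian estimators on the complete graph. Then
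$$\frac1{200J_{\rm c}}\le\liminf_{N\to\infty}\frac{N\log\log N}{\log N}V_N^\star\le\limsup_{N\to\infty}\frac{N\log\log N}{\log N}V_N^\star\le C\nu_{\rm c}.$$

Neither bound involves $J_{\rm o}$ or $\nu_{\rm o}$. In a large network, accuracy is limited by the links and not by the sensors.

**Setting up the proof.** We show that if $V$ is too small, then the agents remain pairwise almost independent over a long time window, given the past. They are then unable to react collectively to a small change in $\theta$.

Fix an asymptotically Gaussian estimator, a number $v>V$, a parameter value $\theta$, and an integer $\rho\ge2$. Probabilities refer to $\theta$ unless indicated otherwise.

Couple $e_j^t=\sqrt t(x_j^t-\theta)$ optimally with $G_j^t\sim\mathcal N(0,v_j^t(\theta))$. Put $X_j^t=\mathbb E[G_j^t|e_j^t]$ and $R_j^t=e_j^t-X_j^t$. Then $X_j^t$ is a function of $x_j^t$. By Jensen's inequality and (2),
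$$\mathbb E\exp\big((X_j^t)^2/(4v)\big)\le\sqrt2\ \text{ for large }t,\qquad\mathbb E[(R_j^t)^2]\to0. \tag{8}$$

Consider the window $s\le t\le n$, where $n=\rho s$ and $s$ is large. Let $\mathcal G$ be generated by $\omega$ and the observations of all agents before time $s$. Let $O_i^t=(\mathbf o_i^s,\dots,\mathbf o_i^{t-1})$. Given $\mathcal G$, the estimate $x_i^t$ is a function of $O_i^t$.

For a nonempty set $A$ of agents, write $O_A^t=(O_i^t)_{i\in A}$. Define the $\mathcal G$-measurable variables
$$H_t(A)=\mathrm{KL}\Big(\mathrm{Law}(O_A^t|\mathcal G)\,\Big\|\,\bigotimes_{i\in A}\mathrm{Law}(O_i^t|\mathcal G)\Big),$$
$$Z_j^t=\mathbb E\big[\exp\big((X_j^t)^2/(4v)\big)\,\big|\,\mathcal G\big],\qquad\kappa_j^t=\frac{32J_{\rm c}v(1+\log Z_j^t)}t .$$
Note that $H_s(A)=0$ and $Z_j^t\ge1$.

**Lemma 4.** There are $\mathcal G$-measurable $\varepsilon_t\ge0$, with $\mathbb E\sum_{t=s}^{n-1}\varepsilon_t\to0$ as $s\to\infty$, such that for all $A$ and $s\le t<n$,
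$$H_{t+1}(A)\le H_t(A)+|A|\sum_{j\notin A}\kappa_j^t\big(H_t(A\cup\{j\})-H_t(A)\big)+|A|\sum_{j\in A}\kappa_j^t+\varepsilon_t. \tag{9}$$

*Proof.* Let $\mathcal H=\mathcal G\vee\sigma(O_A^t)$. For $i\in A$, write $\mathbf o_i^t=\mathbf m_i+\mathbf U_i+\mathbf w_i^t$, where
$$\mathbf m_i=\big(\theta,(\mathbb E[x_j^t|\mathcal G])_{j\in\Omega_i}\big),\qquad\mathbf U_i=\big(0,(x_j^t-\mathbb E[x_j^t|\mathcal G])_{j\in\Omega_i}\big).$$
Stack these vectors over $i\in A$ to obtain $\mathbf o_A^t$, $\mathbf U$ and $\mathbf w$. By the chain rule,
$$H_{t+1}(A)=H_t(A)+\mathbb E\Big[\mathrm{KL}\Big(\mathrm{Law}(\mathbf o_A^t|\mathcal H)\,\Big\|\,\bigotimes_{i\in A}\mathrm{Law}(\mathbf o_i^t|\mathcal G,O_i^t)\Big)\,\Big|\,\mathcal G\Big].$$
Replace each factor of the product by $p_i(\cdot-\mathbf m_i)$. This adds the conditional means of the nonnegative terms $\mathrm{KL}(\mathrm{Law}(\mathbf o_i^t|\mathcal G,O_i^t)\,\|\,p_i(\cdot-\mathbf m_i))$. With $p_A=\bigotimes_{i\in A}p_i$, it follows that
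$$H_{t+1}(A)\le H_t(A)+\mathbb E\big[\mathrm{KL}(\mathrm{Law}(\mathbf U+\mathbf w|\mathcal H)\,\|\,p_A)\,\big|\,\mathcal G\big].$$
The last term is at most $C_0\mathbb E[\|\mathbf U\|^2|\mathcal G]$, so all $H_t(A)$ are almost surely finite.

The scores $\boldsymbol\psi_i$ are centered, because $\mathbb E\,l_{\mathbf u}=1$. Hence $p_A$ satisfies the hypotheses of Lemma 2 with a block diagonal $\mathbf F$. Write $\Pi Y=\mathbb E[Y|\mathcal H]-\mathbb E[Y|\mathcal G]$. The main term of Lemma 2 is at most
$$2J_{\rm c}|A|\sum_{j=1}^N(\Pi x_j^t)^2\le\frac{4J_{\rm c}|A|}t\sum_{j=1}^N\big((\Pi X_j^t)^2+(\Pi R_j^t)^2\big).$$

For $j\notin A$, apply Lemma 3 with $f=X_j^t/(2\sqrt v)$, $\mu=\mathrm{Law}(O_j^t|\mathcal H)$ and $\mu_0=\mathrm{Law}(O_j^t|\mathcal G)$. By the chain rule, $\mathbb E[\mathrm{KL}(\mu\|\mu_0)|\mathcal G]=H_t(A\cup\{j\})-H_t(A)$. Therefore
$$\mathbb E[(\Pi X_j^t)^2|\mathcal G]\le8v(1+\log Z_j^t)\big(H_t(A\cup\{j\})-H_t(A)\big).$$
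For $j\in A$, Jensen's inequality gives
$$\mathbb E[(\Pi X_j^t)^2|\mathcal G]\le\mathbb E[(X_j^t)^2|\mathcal G]\le4v\log Z_j^t .$$
These two bounds produce the two sums in (9).

The remaining terms are those containing $\Pi R_j^t$ and the error term of Lemma 2. Let $\varepsilon_t$ be the sum, over all $A$, of their conditional means given $\mathcal G$. We check that $t\,\mathbb E\varepsilon_t\to0$ uniformly over the window.

The terms containing $\Pi R_j^t$ are controlled by (8). Also by (8), $\sqrt t\,\mathbf U=\mathbf Y+\mathbf Y'$, where $\mathbb E\|\mathbf Y\|^4$ is bounded and $\mathbb E\|\mathbf Y'\|^2\to0$ uniformly. So $t\,\mathbb E\|\mathbf U\|^2$ is bounded, and for fixed $\delta$,
$$t\,\mathbb E\big[\|\mathbf U\|^21_{\{\|\mathbf U\|>\delta\}}\big]\le2\,\mathbb E\|\mathbf Y'\|^2+2\big(\mathbb E\|\mathbf Y\|^4\,\mathbb P(\|\mathbf U\|>\delta)\big)^{1/2}\to0 .$$
Let $\delta$ tend to zero sufficiently slowly with $s$, so that this convergence persists and $\varpi(\delta)\to0$. Since $\sum_{t=s}^{n-1}1/t\le\rho$, the lemma follows. ∎

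We now solve the hierarchy (9). Put
$$\kappa^t=\sum_j\kappa_j^t,\qquad\Lambda=\sum_{t=s}^{n-1}\kappa^t,\qquad\Gamma=\sum_{t=s}^{n-1}\max_j\kappa_j^t .$$

**Lemma 5.** On the event that $N\kappa^t\le1$ for all $s\le t<n$, every pair $i\ne j$ satisfies
$$H_n(\{i,j\})\le6\Gamma e^{2\Lambda}+\sum_{t=s}^{n-1}\varepsilon_t .$$

*Proof.* Let $b_s=0$ and $b_{t+1}=(1+2\kappa^t)b_t+\max_j\kappa_j^t$, so that $b_n\le\Gamma e^{2\Lambda}$. We show by induction on $t$ that, for every $k$ and every $A$ with $|A|=k$,
$$H_t(A)\le b_tk(k+1)+\sum_{t'=s}^{t-1}\varepsilon_{t'} .$$
This holds at $t=s$. On the stated event, the first two terms on the right of (9) form a convex combination of $H_t(A)$ and the $H_t(A\cup\{j\})$. Since $(k+1)(k+2)-k(k+1)=2(k+1)$, the induction hypothesis bounds this combination by
$$(1+2\kappa^t)b_tk(k+1)+\sum_{t'=s}^{t-1}\varepsilon_{t'}.$$
The third term of (9) is at most $k^2\max_j\kappa_j^t$. This completes the induction, and $k=2$ gives the claim. ∎

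*Proof of Theorem 3(b).* Let
$$v=\frac{\log N}{200J_{\rm c}N\log\log N},\qquad\rho=\lceil\log N\rceil,$$
and suppose that $V<v$. We take $N$ large first and then $s$ large. Put $\delta_s=20\sqrt{v/n}$, where $n=\rho s$.

*Step 1: Choice of two parameter values.* We use a device of Bahadur [15]. Let $f_s(\theta)$ be the indicator that $\max_iv_i^n(\theta)>v$. Then $f_s\to0$ pointwise, so for large $s$,
$$\int_0^1f_s(\theta+\delta_s)\,d\theta\le\int_0^2f_s(\theta)\,d\theta\to0 .$$
By Fatou's lemma, there is a $\theta$ with $f_s(\theta+\delta_s)=0$ for infinitely many $s$. Fix this $\theta$, consider only such $s$, and write $\mathbb P'$ for the law under $\theta+\delta_s$.

Let $B_i$ be the indicator that $x_i^n>\theta+\delta_s/2$. Let $\bar B$ be the average of the $B_i$, and let $\mathcal E=\{\bar B\ge\frac12\}$. Chebyshev's inequality gives $\mathbb E\bar B\le0.01$ and $\mathbb E'[1-\bar B]\le0.01$. Hence
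$$\mathbb P'(\mathcal E^c)\le0.02. \tag{10}$$

*Step 2: A likely set of pasts.* Let $\mathcal C\in\mathcal G$ be the event on which the following four conditions hold.

1. $\Lambda\le88J_{\rm c}Nv\log\rho$.
2. $\Gamma\le N^{-0.99}$.
3. $\mathbb E[\bar B|\mathcal G]\le\frac14$.
4. $\sum_t\varepsilon_t\le1/N$, and $N\kappa^t\le1$ for all $s\le t<n$.

By (8), $\mathbb E\log Z_j^t\le\frac12\log2$, and $32(1+\frac12\log2)<44$. So $\mathbb E\Lambda\le44J_{\rm c}Nv\log\rho$ for large $s$, and condition 1 fails with probability at most $\frac12$.

Next, $\mathbb E\max_j\log Z_j^t\le\log(\sqrt2N)$. So $\mathbb E\Gamma=O(\log^2N/N)$ with an absolute constant, and condition 2 fails with probability at most $0.01$ for large $N$. Condition 3 fails with probability at most $0.04$.

Condition 4 fails with probability tending to zero as $s\to\infty$. This follows from Lemma 4 and from $\mathbb E[(\kappa^t)^2]=O(t^{-2})$, which holds because $(1+\log z)^2\le2z$ for $z\ge1$. Altogether,
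$$\mathbb P(\mathcal C)\ge0.4. \tag{11}$$

*Step 3: The agents do not move together.* On $\mathcal C$, we have $2\Lambda\le0.9\log N$ for large $N$. Lemma 5 then gives $H_n(\{i,j\})\le8N^{-0.09}$.

Given $\mathcal G$, the variable $B_i$ is a function of $O_i^n$. So Pinsker's inequality gives $|\mathrm{Cov}(B_i,B_j|\mathcal G)|\le2N^{-0.045}$ on $\mathcal C$, for $i\ne j$. Thus $\mathrm{Var}(\bar B|\mathcal G)\le3N^{-0.045}$ on $\mathcal C$. By condition 3 and Chebyshev's inequality,
$$\mathbb P(\mathcal C\cap\mathcal E)\le48N^{-0.045}. \tag{12}$$

*Step 4: Change of measure.* All observations before time $t$ are functions, not involving the parameter, of $\omega$ and the variables $z_i^{t'},\xi_{ij}^{t'}$ with $t'<t$. Let $L_t$ be the likelihood ratio of $\mathbb P'$ to $\mathbb P$ for these variables. It is a product of $Nt$ independent factors of mean one. By Assumption 2, each factor has second moment at most $1+(J_{\rm o}+o(1))\delta_s^2$. So, for large $s$,
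$$\mathbb E[L_t^2]\le e^{Mt/n},\qquad M=401NJ_{\rm o}v=\frac{401J_{\rm o}}{200J_{\rm c}}\cdot\frac{\log N}{\log\log N}.$$
The event $\mathcal C$ is determined before time $s$, and $\mathcal E$ before time $n$. By (11), (12) and the Cauchy–Schwarz inequality,
$$\mathbb P'(\mathcal C)\ge0.4-(e^{M/\rho}-1)^{1/2},\qquad\mathbb P'(\mathcal C\cap\mathcal E)\le(48N^{-0.045}e^M)^{1/2}.$$
As $N\to\infty$, we have $M/\rho\to0$ and $M=o(\log N)$. Both square roots are therefore at most $0.1$ once $N\ge N_0(J_{\rm o}/J_{\rm c})$. Then $\mathbb P'(\mathcal E^c)\ge0.2$, which contradicts (10). ∎

*Proof of Theorem 3(a).* Assume $V<\infty$ and let $v>V$. There are a time $t_0\ge1$ and a set $\Theta\subset[0,1]$ of positive measure such that $v_j^t(\theta)\le v$ for all $j$, all $t\ge t_0$ and all $\theta\in\Theta$. Draw $\theta$ uniformly from $\Theta$, fix an agent $i$, and let $\mathcal F_t=\sigma(\omega,\mathbf o_i^0,\dots,\mathbf o_i^{t-1})$.

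The Gaussian law maximizes entropy for a given second moment. Hence, for $t\ge t_0$,
$$I(\theta;\mathcal F_t)\ge\log|\Theta|-\tfrac12\log(2\pi ev/t).$$
Data processing from the variables in Step 4 gives $I(\theta;\mathcal F_{t_0})\le Nt_0C_0$. For $t\ge t_0$, put $\mathbf u=(\theta,(x_j^t)_{j\in\Omega_i})$. Since $x_i^t$ is $\mathcal F_t$-measurable,
$$I(\theta;\mathbf o_i^t|\mathcal F_t)\le\mathbb E\,\mathrm{KL}\big(p_i(\cdot-\mathbf u)\,\|\,p_i(\cdot-x_i^t\mathbf 1)\big)\le C_0\,\mathbb E\|\mathbf u-x_i^t\mathbf 1\|^2\le\frac{C_0(1+4d)v}t .$$
Summing over $t$ and comparing the coefficients of $\log t$ gives $\frac12\le C_0(1+4d)v$. Now let $v\downarrow V$. ∎

## 5 Analytical examples

**Example 1.** Let all noises be independent, with the infinite-variance density used in [1, 4]:
$$p(w)=\frac{\tau-1}{2(1+|w|)^\tau},\qquad\tau=2.05 .$$
Its logarithm is Lipschitz, and its Fisher information is $J=\tau^2(\tau-1)/(\tau+1)\approx1.447$. Assumption 2 holds on every graph, with $J_{\rm o}=J_{\rm c}=J$ and a common $C_0$.

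The centralized Cramér–Rao bound is about $0.691/N$. By Theorem 1, no choice of graph, gains and nonlinearities brings (4) below $0.345/\sqrt{N-1}$. For the network size $N=1001$ studied in [4], this is a loss by a factor of more than $15$.

For the sign nonlinearity, $\nu=(\tau-1)^{-2}$. The best tuning of (4) on the complete graph then gives about $0.454/\sqrt N$ for large $N$. With the same nonlinearity, $T$ is the sample median, and the proposed estimator attains the optimal order $\log N/(N\log\log N)$.

**Example 2.** Keep the link noises of Example 1, and let $n_i^t=\hat n_i^t+\varrho\,\xi_{i,j(i)}^t$. Here $j(i)$ is a fixed neighbor of $i$, and the $\hat n_i^t$ are further independent variables with density $p$. The Fisher information of a shift $(u_0,(u_j)_j)$ is
$$J(u_0-\varrho u_{j(i)})^2+J\sum_{j\in\Omega_i}u_j^2 .$$
So Assumption 2 holds with $J_{\rm o}=2J$, $J_{\rm c}=(1+2\varrho^2)J$, and a constant $C_0$ independent of the graph. For every fixed $\varrho$, of either sign, the scaling laws above are unchanged.

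## 6 Conclusion

When agents exchange only their estimates over noisy links, nonlinear consensus+innovations gains at most a factor of order $\sqrt N$ from a network of $N$ agents. The largest gain available to an asymptotically Gaussian estimator is of order $N\log\log N/\log N$, and it is achievable under correlated noises of infinite variance.

Corollary 1 determines the order of growth only. Its constants are far apart, and the threshold $N_0$ given by the proof is very large. We do not know the sharp constant, or whether Theorem 3(b) remains true without condition (2).

## Appendix

### A. Proof of Lemma 1

Symmetry holds because $T$ is odd and the noise is symmetric. Since $\Phi$ is nonincreasing,
$$\{\Phi(u)>0\}\subset\{T_m\ge u\},\qquad\{T_m>u\}\subset\{\Phi(u)\ge0\}. \tag{13}$$
The summands of $\Phi(u)$ are bounded and have mean $-\varphi(u)$. A monotone function is continuous almost everywhere, so their variance tends to $\sigma^2=\int\Psi^2p$ as $u\to0$. The central limit theorem gives
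$$m^{-1/2}\Phi(x/\sqrt m)\Rightarrow\mathcal N(-\varphi'(0)x,\sigma^2)\qquad\text{for every }x.$$
By (13), $\sqrt m\,T_m\Rightarrow\mathcal N(0,\nu)$.

It remains to bound the fourth moments. Let $c=\sup\Psi$, and let $w$ denote one noise sample. Choose $u_0\ge32\,\mathbb E|w|$ with $\Psi(u_0/2)\ge c/2$. On $[0,u_0]$, we have $\varphi(u)\ge c'u$ for some $c'>0$. There, Hoeffding's inequality and (13) give
$$\mathbb P(T_m>u)\le\exp\big(-mc'^2u^2/(2c^2)\big).$$
For $u\ge u_0$, a sample that is at most $u/2$ contributes at most $-c/2$ to $\Phi(u)$. So $\Phi(u)\ge0$ forces at least $m/3$ samples to exceed $u/2$. A union bound and Markov's inequality give
$$\mathbb P(T_m>u)\le2^m(2\,\mathbb E|w|/u)^{m/3}\le(u_0/(2u))^{m/3}.$$
Integrating the two tail bounds shows that $\sup_{m\ge13}m^2\,\mathbb E[T_m^4]<\infty$. Together with weak convergence, this gives convergence in $\mathcal W_2$. ∎

### B. Proof of Lemma 2

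We work under a regular conditional law given $\mathcal H$ and omit the conditioning. Let $B=\{\|\mathbf U\|\le\delta\}$ and $\pi=\mathbb P(B)$. If $\pi=0$, the claim follows from convexity of relative entropy and the bound with $C_0$. Otherwise, convexity and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(\mathrm{Law}(\mathbf U+\mathbf w)\,\|\,p)\le\pi\big\|\mathbb E[l_{\mathbf U}-1|B]\big\|_{L^2(p)}^2+C_0\,\mathbb E[\|\mathbf U\|^21_{B^c}]. \tag{14}$$
Let $\mathbf c=\mathbb E[\mathbf U|B]$. Then $\bar{\mathbf U}=\pi\mathbf c+\mathbb E[\mathbf U1_{B^c}]$ and $\|\mathbf c\|\le\delta$, so
$$\|\mathbf c-\bar{\mathbf U}\|\le(1-\pi)\delta+\mathbb E[\|\mathbf U\|1_{B^c}]\le2\,\mathbb E[\|\mathbf U\|1_{B^c}].$$
By Minkowski's inequality and the definition of $\varpi$,
$$\big\|\mathbb E[l_{\mathbf U}-1|B]\big\|_{L^2(p)}\le(\bar{\mathbf U}^\top\mathbf F\bar{\mathbf U})^{1/2}+2\|\mathbf F\|^{1/2}\,\mathbb E[\|\mathbf U\|1_{B^c}]+\varpi(\delta)\,\mathbb E\big[\|\mathbf U\|\,\big|\,B\big].$$
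Square this using $(x+y+z)^2\le2x^2+4y^2+4z^2$, and apply Jensen's inequality to the last two terms. Substituting in (14), with $\pi\le1$ and $\pi\,\mathbb E[\|\mathbf U\|^2|B]\le\mathbb E\|\mathbf U\|^2$, proves the lemma. ∎
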